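# Testing Bayes Sufficiency: An Algebraic Dichotomy for Supervised Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation is Bayes-sufficient when it supports a Bayes-optimal decision rule. This work determines, for losses on a finite label set, when that property can be tested with polynomially fewer samples than there are inputs. The answer depends on the set of tuples of conditional laws that share a Bayes action. If this set is cut out by polynomial equations, $n^{1-c}$ samples suffice on $n$ inputs, for some $c>0$. Otherwise $n^{1-o(1)}$ samples are needed to detect even a fixed excess risk, and the exact order is $n/\log n$ for semialgebraic losses. Losses that elicit an expectation attain the smallest possible order, $n^{6/7}$. For every $d\ge1$, an explicit quadratic loss on four labels has order exactly $n^{(4d+2)/(4d+3)}$. Smoothness, strict convexity and uniqueness of the Bayes action do not prevent the worst case. On four or more labels, quartic loss and asymmetric expectile losses have order $n/\log n$.

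## 1 Introduction

Sevetlidis (2026a) characterizes the representations that support optimal prediction under a given loss: the inputs in each fiber must have a Bayes action in common. The characterization has the same form for all losses, but it concerns the population law. That paper examines learned representations with probes and leaves a finite-sample theory open. How many labeled examples does any procedure need to check the condition?

Consider two inputs that a representation merges. Under squared loss, the merge is harmless when their conditional means agree, which is a polynomial equation in the label probabilities. Under quartic loss, the Bayes action is the real root of the cubic $\mathbb E(a-Y)^3$. On the labels $\{-2,-1,1,2\}$, for each $|t|\le1/3$, there is a law with first three moments $t/3$, $2$ and $6t$. For this law,

$$
\mathbb E(a-Y)^3=(a-t)(a^2+6).
$$

These laws have different Bayes actions but the same nonreal roots. Every polynomial identity that holds for pairs with a common real root also holds for these pairs. When each input is seen only a few times, the data reveal only polynomial averages of the probabilities. As a result, sufficiency is much harder to test under quartic loss than under squared loss.

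This paper turns the example into a classification, in three steps. First, it proves that a polynomial saving over $n$ samples is possible exactly when having a common Bayes action is an algebraic condition. Second, it finds the exact exponent for every differentiable, strictly convex, coercive loss with a real-valued action. A polynomial saving is impossible once the derivatives of the loss span four dimensions. Third, it constructs losses with infinitely many distinct exponents between $6/7$ and $1$. The lower bounds hold for all tests, including those that train probes of unlimited capacity.

Section 2 reviews earlier work. Section 3 states the classification and applies it to standard losses, and Section 4 gives the constructions. Sections 5 and 6 discuss the scope of the results and conclude. The longer proofs are in Appendix A.

## 2 Related work

Bayes sufficiency and its common-action characterization are taken from Sevetlidis (2026a). The associated excess risk is studied in Sevetlidis (2026b). Györfi, Linder and Walk (2023) give a consistent test of whether a transformation is lossless for all losses at once. Here the loss is fixed, and the question is how the required sample size depends on it.

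The closest result concerns conditional independence, which is Bayes sufficiency under log loss. Canonne, Diakonikolas, Kane and Stewart (2018) prove that testing it in a $2\times2\times n$ table takes $\Theta(n^{6/7})$ samples at fixed accuracy. They also treat larger alphabets, as do Seyfried, Sen and Tomamichel (2025). The test of Canonne et al. estimates a squared determinant. Their lower bound takes a fourth difference along a line of tables and hides it among heavy cells. Both ideas are used below, together with the input splitting of Diakonikolas and Kane (2016). What is added is the treatment of arbitrary losses, for which the determinant may be replaced by a polynomial of higher degree or may have no counterpart.

Lower bounds from matching moments go back, in this setting, to Raskhodnikova et al. (2009) and Valiant (2011). The order $n/\log n$ is known for estimating entropy and support size (Valiant and Valiant, 2011; Wu and Yang, 2016, 2019). It is also known for the $L_1$ distance, and hence for the balanced binary Bayes error (Jiao, Han and Weissman, 2018). The general upper bound in Appendix A.3 adapts the Chebyshev method of Wu and Yang, and the lower bounds use their Poisson mixture framework. The new step is to obtain matching moments of every order, at a fixed excess risk, from one insufficient fiber in the Zariski closure of the sufficient ones.

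Elicitation theory describes a scalar property through the hyperplanes on which it is constant (Lambert, Pennock and Shoham, 2008; Steinwart et al., 2014). Theorem 3.5 shows that the cost of testing is governed by the complex Zariski closure of this family of hyperplanes.

## 3 Theory

### 3.1 Testing Bayes sufficiency

Let $\mathcal Y$ have $K$ elements, let $\Delta$ be its probability simplex, and let $\ell:\mathsf A\times\mathcal Y\to[0,\infty]$ be a loss. For $v\in\mathbb R_+^K$, put

$$
L(v)=\min_{a\in\mathsf A}\sum_y v_y\,\ell(a,y),
$$

with $0\cdot\infty=0$. Throughout, the minimum is attained, and $L$ is finite, continuous and not linear. The last condition excludes only losses for which every representation is sufficient. The quantity

$$
J(v_1,\dots,v_s)=L\Big(\sum_i v_i\Big)-\sum_i L(v_i)
$$

is nonnegative, and it vanishes exactly when one action is optimal for all the $v_i$.

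Let $P$ be a law on $[n]\times\mathcal Y$, and write $v_x=P(x,\cdot)$. The best head on a representation $h$ has excess risk

$$
\mathcal E(P,h)=\sum_u J\big((v_x)_{x:\,h(x)=u}\big).
$$

Thus $h$ is Bayes-sufficient exactly when $\mathcal E(P,h)=0$.

**Definition 1 (Sample complexity).** Let $m_\ell(n,\varepsilon)$ be the least $m$ such that every representation $h$ on $[n]$ admits a test with the following property. For every $P$, given $m$ independent samples from $P$, the test accepts with probability at least $2/3$ if $\mathcal E(P,h)=0$, and rejects with probability at least $2/3$ if $\mathcal E(P,h)\ge\varepsilon$.

The test may be randomized and knows $\ell$ and $h$. An asymptotic statement about $m_\ell$ means that there is $\varepsilon_0(\ell)>0$ such that the statement holds for every fixed $\varepsilon\in(0,\varepsilon_0]$ as $n\to\infty$. Constants may depend on $\ell$ and $\varepsilon$.

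### 3.2 The common-action cone

Let $\Omega=(\mathbb R_+^K)^K$ be the set of nonnegative arrays $v=(v_1,\dots,v_K)$. Shorter tuples are padded with zero rows. For a vector or array, $|v|$ denotes the sum of its entries. A *form* is a homogeneous polynomial.

**Definition 2 (Bayes degree).** The *common-action cone* of $\ell$ is the closed cone

$$
\mathcal C=\{v\in\Omega:J(v)=0\}.
$$

A *certificate* is a real form that is zero on $\mathcal C$ and positive on $\Omega\setminus\mathcal C$. The *Bayes degree* $D$ is the least degree of a certificate, with $D=\infty$ if none exists.

**Lemma 3.1 (Finite degree means algebraic).** The Bayes degree is finite if and only if, for every $z\in\Omega\setminus\mathcal C$, some polynomial vanishes on $\mathcal C$ but not at $z$.

*Proof.* A certificate serves for every $z$. Conversely, the ideal of polynomials vanishing on the cone $\mathcal C$ is generated by finitely many forms. Multiply them by powers of $|v|$ to equalize their degrees, and take the sum of squares. ∎

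**Theorem 3.2 (Dichotomy).** *Let $\ell$ have Bayes degree $D$.*

1. *In all cases, $m_\ell=\Omega(n^{6/7})$ and $m_\ell=O(n/\log n)$.*
2. *If $D<\infty$, then $m_\ell=O\big(n^{1-1/(2D-1)}\big)$ and $m_\ell=\Omega\big(n^{1-1/(D-1)}\big)$.*
3. *If $D=\infty$, then $m_\ell=n^{1-o(1)}$. If in addition $L$ is semialgebraic, then $m_\ell=\Theta(n/\log n)$.*

The proof occupies Appendices A.1–A.5. In part 3, the excess risk to be detected is a positive constant that depends only on the loss.

The following criterion, proved in Appendix A.4, often shows that the upper bound in part 2 is exact.

**Lemma 3.3 (Secant criterion).** *Suppose a line segment in $\Omega$ is not contained in $\mathcal C$ and has $j\ge1$ distinct points of $\mathcal C$ in its relative interior. Then $m_\ell=\Omega\big(n^{1-1/(4j-1)}\big)$.*

### 3.3 Elicited properties

**Proposition 3.4 (Expectations).** *If the unique Bayes action at each $p\in\Delta$ is $Mp$, for a fixed matrix $M$, then $m_\ell=\Theta(n^{6/7})$.*

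*Proof.* The form $\sum_{i,j}\big\||v_j|Mv_i-|v_i|Mv_j\big\|^2$ is a certificate of degree four. Apply Theorem 3.2. ∎

Now let $\mathsf A=\mathbb R$. Suppose each $\ell(\cdot,y)$ is finite, differentiable and strictly convex, with a minimizer $a_y$, and that these minimizers are not all equal. Put

$$
I=\big(\min_y a_y,\ \max_y a_y\big),\qquad
V(a)=\big(\partial_a\ell(a,y)\big)_y,\qquad
\rho=\dim\operatorname{span}V(I).
$$

The Bayes action at a nonzero $p\in\mathbb R_+^K$ is the unique zero of $\langle p,V(a)\rangle$. Distinct actions in $I$ give distinct hyperplanes, so $\rho\ge2$. Let $\Lambda$ be the complex Zariski closure of $\{[V(a)]:a\in I\}$ in the projective space $\mathbb P^{\rho-1}$ that these points span.

**Theorem 3.5 (Real-valued actions).** *Under these assumptions:*

1. *If $\rho=2$, then $m_\ell=\Theta(n^{6/7})$.*
2. *If $\rho=3$ and $D<\infty$, then $\Lambda$ is an irreducible plane curve of odd degree $e\ge3$, and $m_\ell=\Theta\big(n^{1-1/(8e-1)}\big)$.*
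3. *If $\rho\ge4$, then $D=\infty$.*

The proof is in Appendix A.6. In part 3, a certificate would force general hyperplane sections of a nonplanar curve to contain three collinear points, which is impossible.

### 3.4 Standard losses

| Loss | Bayes degree | $m_\ell$ |
|---|---|---|
| Squared, Brier, log | $4$ | $\Theta(n^{6/7})$ |
| $\lvert a-y\rvert^q$, rational $q>1$, $q\ne2$, $K\ge4$ | $\infty$ | $\Theta(n/\log n)$ |
| $\lvert a-y\rvert^q$, irrational $q>1$, $K\ge4$ | $\infty$ | $n^{1-o(1)}$ |
| Expectile at level $\tau\ne1/2$, $K\ge4$ | $\infty$ | $\Theta(n/\log n)$ |
| Zero-one, absolute, quantile | $\infty$ | $\Theta(n/\log n)$ |

For the regression losses, the labels are any $K$ distinct real numbers. The first row follows from Proposition 3.4.

For an even integer $q\ge4$, any four of the polynomials $(a-y)^{q-1}$ are linearly independent by the Vandermonde determinant, so $\rho\ge4$. For the other powers and for expectiles, $V_y$ fails to be analytic exactly at $y$. A linear relation among the $V_y$ on $I$ can therefore involve only the two extreme labels. Their derivatives vanish at different endpoints of $I$, so $\rho=K$. Theorems 3.5 and 3.2 give the three middle rows.

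In the last row, $L$ is a minimum of finitely many linear functions. Hence $\mathcal C$ has nonempty interior, and no nonzero polynomial vanishes on it.

In particular, on four or more labels, squared loss is the only power loss with $q\ge1$ that allows a polynomial saving.

## 4 Examples

### 4.1 Quadratic losses on four labels

**Theorem 4.1 (A hierarchy of exponents).** *Let $\mathsf A=\mathbb R^d$, and let each $\ell(\cdot,y)$ be a strictly convex quadratic polynomial. Then*

$$
m_\ell=O\big(n^{(4d+2)/(4d+3)}\big).
$$

*For every $d\ge1$, some such loss on four labels attains this order.*

*Proof.* For $v\ne0$, the Bayes action solves $A(v)a=b(v)$, where $A$ and $b$ are linear in $v$ and $A(v)$ is positive definite. Given an array in $\Omega$, stack the blocks $[A(v_i)\mid-b(v_i)]$ into a matrix $M$ with $d+1$ columns. For a nonzero array, every nonzero kernel vector of $M$ has a nonzero last coordinate. The array therefore lies in $\mathcal C$ exactly when $M$ has a nontrivial kernel. So $\det(M^\top M)$ is a certificate of degree $2d+2$, and Theorem 3.2 gives the upper bound.

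For the example, define $\beta_0,\dots,\beta_d$ by the partial fraction expansion

$$
R(t)=\frac{\prod_{j=1}^{d+1}\big(t-\frac{j}{d+2}\big)}{\prod_{i=1}^d(t+i)}
=t+\beta_0+\sum_{i=1}^d\frac{\beta_i}{t+i}.
$$

The coefficients $\beta_1,\dots,\beta_d$ are nonzero. For $y=(y_1,y_2)\in\{0,1\}^2$, let

$$
\ell(a,y)=\sum_{i=1}^d(i+y_1)\Big(a_i-\frac1{i+y_1}\Big)^2
+y_2\Big(y_1+\beta_0+\sum_{i=1}^d\beta_i a_i\Big)^2 .
$$

Let $p_t^b$ be the law with $y_1\sim\mathrm{Bernoulli}(t)$ and $y_2=b$. The Bayes action at $p_t^0$ is $a_i=1/(i+t)$. At this action, the risk under $p_t^1$ has gradient $2R(t)(\beta_1,\dots,\beta_d)$. Hence the segment $(p_t^0,p_t^1)$, $0\le t\le1$, meets $\mathcal C$ exactly at the $d+1$ zeros of $R$. Apply Lemma 3.3 with $j=d+1$. ∎

### 4.2 Scalar losses on three labels

Every odd $e\ge3$ occurs in Theorem 3.5. Let the three labels have losses

$$
a^{e+1},\qquad a^{e+1}+(a-1)^2,\qquad a^{e+1}+(a+1)^2 .
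$$

Then $V(a)$ is an invertible linear image of $(a^e,a,1)$. The curve $\Lambda$ has degree $e$, and its real points are $[V(a)]$ for $a\in\mathbb R$, together with $[1:1:1]$.

Let $G$ be its real equation. For nonzero $p,q\in\mathbb R_+^3$, one has $G(p\times q)=0$ exactly when $p$ and $q$ are proportional or are both orthogonal to a real point of $\Lambda$. That point cannot be $[1:1:1]$, so the equation says that their Bayes actions agree. Thus $\sum_{i,j}G(v_i\times v_j)^2$ is a certificate, and $m_\ell=\Theta(n^{1-1/(8e-1)})$. The first exponents are $22/23$, $38/39$ and $54/55$.

## 5 Discussion and limitations

A loss that requires less information can be harder to test. The full conditional law is the finest Bayes quotient, yet log loss has the smallest sample complexity. The conditional mean and the quartic Bayes action are both single numbers, yet they lie at opposite ends of the range. A distribution-free finite-sample theory of Bayes sufficiency must therefore distinguish losses that the population theory treats alike.

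Some questions remain open. For a general loss of finite degree, Theorem 3.2 determines the distance of the exponent from one only within a factor of about two. The exponent is exact for the classes in Proposition 3.4 and Theorem 3.5 and for the examples in Section 4. For losses of infinite degree that are not semialgebraic, the exponent is one, but the subpolynomial factor is not determined.

The label set and the accuracy are fixed throughout, and the dependence on them is not tracked. The bounds are also worst-case over representations. The hard representations have many small fibers, and a representation with few values may be easier to test.

## 6 Conclusion

Bayes sufficiency can be tested with polynomially fewer samples than inputs exactly when having a common Bayes action is an algebraic condition. Expectations give the best order, $n^{6/7}$, and quadratic losses give exact exponents tending to one. Many smooth, strictly convex losses, including quartic loss, have the worst order, $n/\log n$.

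## Appendix A. Full proofs

### A.1 Poisson samples and input splitting

Write $B=\max_\Delta L$, so that $0\le J(v)\le B|v|$. A *Poisson sample of size $m$* has independent Poisson counts with means $mP(x,y)$. When $m\to\infty$, a bounded number of independent Poisson samples can be produced from $O(m)$ ordinary samples, except with probability $o(1)$.

Both tests begin with the splitting step of Diakonikolas and Kane. Take a Poisson sample of size $m\le n$, and let $N_x$ be the number of occurrences of $x$. Split $x$ into $N_x+1$ *pieces*, and assign each later observation of $x$ to a uniformly random piece. Pieces inherit the fiber and the conditional label law of $x$, so the Bayes risks are unchanged. Write $w_z$ and $p_z$ for the mass and label law of a piece $z$.

With probability $1-o(1)$, there are at most $3n$ pieces. For $N\sim\mathrm{Poi}(\theta)$,

$$
\mathbb E(N+1)^{-i}\le i!\,\mathbb E\frac1{(N+1)\cdots(N+i)}\le i!\,\theta^{-i}.
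$$

Consequently,

$$
\mathbb E\sum_z(mw_z)^j\le(j-1)!\,m\qquad(j\ge1).\tag{1}
$$

### A.2 The test built from a certificate

Let $F$ be a certificate of degree $D$. Arrays with one nonzero row lie in $\mathcal C$, so $D\ge2$. For a probability measure $\nu$ on $\Delta$, put $J(\nu)=L(\int p\,d\nu)-\int L\,d\nu$.

**Lemma A.1.** *For every $\varepsilon>0$ there is $\kappa>0$ such that $J(\nu)\ge\varepsilon/2$ implies $\int F\,d\nu^{\otimes K}\ge\kappa$.*

*Proof.* By weak compactness, it suffices to show that $\int F\,d\nu^{\otimes K}=0$ implies $J(\nu)=0$. Under this hypothesis, any $K$ points of the support share a Bayes action.

Take finitely many support points $p_i$ and a convex combination $\bar p$ of them. Each vertex of the polytope $\{\lambda\ge0:\sum_i\lambda_ip_i=\bar p\}$ has at most $K$ nonzero coordinates. The affine function $L(\bar p)-\sum_i\lambda_iL(p_i)$ therefore vanishes at every vertex, and hence on the polytope. So $J$ vanishes on all finitely supported measures on $\operatorname{supp}\nu$. Continuity gives $J(\nu)=0$. ∎

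**The statistic.** Define

$$
\widetilde F(v)=\int_{[0,1]^K}F(t_1v_1,\dots,t_Kv_K)\,dt .
$$

This form of degree $D$ is nonnegative on $\Omega$ and zero on $\mathcal C$. Write $F=\sum_{|\alpha|=D}F_\alpha$, where $F_\alpha$ is homogeneous of degree $\alpha_i$ in row $i$. The integrand is a nonnegative polynomial in $t$, so the integral is its $L_1$ norm. Equivalence of norms on polynomials of degree at most $D$ gives $c_0>0$ such that

$$
\widetilde F(w_1p_1,\dots,w_Kp_K)\ge c_0\sum_\alpha|F_\alpha(p_1,\dots,p_K)|\,w^\alpha .\tag{2}
$$

Let $\widehat F$ be obtained from $\widetilde F$ by replacing each power of a variable by the corresponding falling factorial. On independent Poisson counts, it is an unbiased estimator of $\widetilde F$ at their means.

After splitting, draw $K$ fresh Poisson samples of size $m$. Let $N_z^i$ be the vector of label counts of piece $z$ in sample $i$. If fiber $u$ has $s_u$ pieces, set

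$$
T=\sum_u s_u^{1-K}\sum_{z_1,\dots,z_K\in u}\widehat F(N^1_{z_1},\dots,N^K_{z_K}).
$$

Let $\overline T$ be the mean of $T$ given the splitting. If $h$ is sufficient, then $\overline T=0$.

**Variance.** In each fiber, choose $K$ orderings $\pi_1,\dots,\pi_K$ of its pieces. Sum $\widehat F(N^1_{\pi_1(j)},\dots,N^K_{\pi_K(j)})$ over $j$ and over all fibers. The average of this sum over all choices of orderings is $T$.

For fixed orderings, the terms are conditionally independent. The second moment of each term is a polynomial in its Poisson means, of degree at most $2D$ and without constant term. Each piece occurs once in each of the $K$ positions. The conditional variance of the sum is therefore at most a constant times

$$
\sum_z\big(mw_z+(mw_z)^{2D}\big).
$$

Jensen's inequality and (1) give $\mathbb E(T-\overline T)^2\le c_1m$ for a constant $c_1$.

**Mean under the alternative.** Suppose $\mathcal E(P,h)\ge\varepsilon$ and there are at most $3n$ pieces. Let $W_u$ be the mass of fiber $u$, and let $\nu_u$ be the law of $p_z$ when $z\in u$ is drawn in proportion to its mass. Then $\mathcal E=\sum_uW_uJ(\nu_u)$. The set $\mathcal U$ of fibers with $J(\nu_u)\ge\varepsilon/2$ thus has total mass at least $\varepsilon/(2B)$.

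Choose $\delta\in(0,1)$ with $K\delta\max_{\Delta^K}F\le\kappa/2$. Fix $u\in\mathcal U$, put $\bar w=W_u/s_u$, and call a piece *large* if $w_z\ge\delta\bar w$. The other pieces carry at most a fraction $\delta$ of the mass of the fiber. A large piece satisfies

$$
w_z^j\ge(\delta\bar w)^j\,\frac{w_z}{\bar w}\qquad(j\ge1),
$$

and $w_z/\bar w$ is the density of mass-weighted sampling relative to uniform sampling. If $\alpha_i=0$, then neither $F_\alpha$ nor $w^\alpha$ depends on position $i$. Hence, for $K$ independently drawn pieces,

$$
\mathbb E_{\rm uniform}\big[|F_\alpha|\,w^\alpha\big]
\ge(\delta\bar w)^D\,\mathbb E_{\rm weighted}\big[|F_\alpha|\,\mathbf 1\{\text{all pieces are large}\}\big].
$$

By Lemma A.1 and the choice of $\delta$, the sum over $\alpha$ is at least $(\delta\bar w)^D\kappa/2$. Now (2) and Hölder's inequality give

$$
\overline T\ge\frac{c_0\kappa\delta^D}{2}\,m^D\sum_{u\in\mathcal U}\frac{W_u^D}{s_u^{D-1}}
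\ge c_2\frac{m^D}{n^{D-1}}
$$

for a constant $c_2>0$.

Reject when $T>\sqrt{10c_1m}$. If $m$ is a large constant multiple of $n^{(2D-2)/(2D-1)}$, the last bound exceeds twice this threshold. By Chebyshev's inequality, each error probability is at most $1/10+o(1)$. This proves the upper bound in Theorem 3.2(2).

### A.3 A test for every loss

The excess risk is the difference of two Bayes risks, each on at most $n$ inputs. It suffices to estimate $\sum_z w_zL(p_z)$ to any fixed accuracy. By polynomial approximation of $L$ on $\Delta$, it suffices to do this for each sum $\sum_z w_z\prod_{i=1}^sp_z(y_i)$ with $s\ge1$ fixed.

Let $k=\lfloor(\log n)/(8s)\rfloor$, let $T_k$ be the Chebyshev polynomial, and put

$$
S(\theta)=\frac{1-T_k(1-\theta/k)}{k\theta}=\sum_{j\ge0}b_j\theta^j .
$$

Then $b_0=1$, and $b_j=0$ for $j\ge k$. The absolute values of the coefficients of $T_k(1-x)$ sum to $T_k(2)\le4^k$, so $j!\,|b_j|\le4^k$. Moreover,

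$$
|e^{-\theta}S(\theta)|\le\min\{1,\,2/(k\theta)\}\qquad(\theta>0).\tag{3}
$$

For $\theta\le2k$, this follows from $|T_k|\le1$ and $|T_k'|\le k^2$ on $[-1,1]$. For $\theta>2k$, use $|T_k(1-\theta/k)|\le(2\theta/k)^k\le e^\theta$.

Set $g(j)=1-j!\,b_j$. Then $g(0)=0$ and $\mathbb E\,g(\mathrm{Poi}(\theta))=1-e^{-\theta}S(\theta)$. After splitting, draw $s+1$ fresh Poisson samples of size $m$, and use the estimator

$$
\sum_z\frac{|N_z^0|}{m}\prod_{i=1}^s g(|N_z^i|)\frac{N_z^i(y_i)}{|N_z^i|},
$$

where $0/0=0$. By (3), its conditional bias is at most $3s2^sn/(km)$ when there are at most $3n$ pieces. By (1), its expected conditional variance is at most $2(2\cdot4^k)^{2s}/m$. For $m=Cn/\log n$, the variance tends to zero, and the bias is arbitrarily small when $C$ is large. This proves the upper bound in Theorem 3.2(1).

### A.4 Lower bounds from matching moments

For a probability measure $\mu$ on $\Omega$ and $\lambda>0$, let $Q_\mu$ be the law obtained by drawing $v\sim\mu$ and then an array of independent Poisson counts with means $\lambda v$. Put $n'=\lfloor n/K\rfloor$.

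**Lemma A.2.** *Fix $b,\gamma>0$. Suppose that $\mu_0,\mu_1,\lambda$, which may depend on $n$, satisfy $\mu_0(\mathcal C)=1$, $\lambda n\to\infty$, and*

$$
\int|v|\,d\mu_0=\int|v|\,d\mu_1\le b,\qquad
\int|v|^2d\mu_i=o(n),\qquad
\int J\,d\mu_1\ge\gamma .
$$

*If $\mathrm{TV}(Q_{\mu_0}^{\otimes n'},Q_{\mu_1}^{\otimes n'})\le1/10$, then $m_\ell(n,\gamma/(2b))=\Omega(\lambda n)$.*

*Proof.* Let $h$ have $n'$ fibers of size $K$, and give any leftover inputs zero mass. Draw the arrays of these fibers independently from $\mu_i$, and divide by their total mass $W$ to obtain $P$.

The common first moment is at least $\gamma/B$. By Chebyshev's inequality, $W/n'$ and the average of $J$ are within $o(1)$ of their means with probability $1-o(1)$. On this event, $\mathcal E=0$ when $i=0$, and $\mathcal E\ge\gamma/(2b)$ when $i=1$.

Given the arrays, the Poisson counts, listed in random order, form a sample from $P$ of size $\mathrm{Poi}(\lambda W)$. This size exceeds $\lambda n'\gamma/(2B)$ with probability $1-o(1)$. A valid test using fewer samples would distinguish the two product laws with advantage $1/3-o(1)$, a contradiction. ∎

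**Lemma A.3.** *Let $k\ge2$. Suppose finitely supported probability measures $\nu_0,\nu_1$ on $\Omega$ have equal moments through degree $k-1$, with $\nu_0(\mathcal C)=1$ and $\nu_1(\mathcal C)<1$. Then $m_\ell=\Omega(n^{1-1/(2k-1)})$.*

*Proof.* Rescale so that $|v|\le1$ on both supports. The all-ones array $\mathbf 1$ belongs to $\mathcal C$. For $\lambda<1/2$, set

$$
\mu_i=(1-\lambda)\nu_i+\lambda\,\delta_{\mathbf 1/\lambda}.
$$

Every count array $\alpha$ has $Q_{\mu_0}(\alpha)\ge\lambda e^{-K^2}/\alpha!$. By Taylor's theorem, $e^{-\lambda|v|}(\lambda v)^\alpha$ differs on $\{v\in\Omega:|v|\le1\}$ by at most $\lambda^k$ from a polynomial of degree less than $k$. Hence $|Q_{\mu_1}(\alpha)-Q_{\mu_0}(\alpha)|\le2\lambda^k/\alpha!$, and

$$
\chi^2(Q_{\mu_1}\|Q_{\mu_0})\le4e^{2K^2}\lambda^{2k-1}.
$$

For $\lambda=cn^{-1/(2k-1)}$ with $c$ small, the product laws are within $1/10$ in total variation. The first moments are equal and at most $1+K^2$. The second moments are $O(1/\lambda)$, and $\int J\,d\mu_1\ge\frac12\int J\,d\nu_1>0$. Apply Lemma A.2. ∎

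*Proof of Lemma 3.3.* The $j$ points divide the segment into $j+1$ intervals. Choose one further point in each interval, with at least one choice outside $\mathcal C$. The divided difference on all $2j+1$ points annihilates polynomials of degree less than $2j$, and its coefficients alternate in sign. Its negative and positive parts, once normalized, satisfy Lemma A.3 with $k=2j$. ∎

*Proof of the lower bound in Theorem 3.2(1).* Since $L$ is continuous and not linear, there are strictly positive vectors $p,q$ with $J(p,q)>0$. For $\tau>0$, the pairs $(p,\tau p)$ and $(\tau q,q)$ lie in $\mathcal C$, and the segment between them extends beyond both ends within $\Omega$. For small $\tau$, its midpoint is outside $\mathcal C$. Apply Lemma 3.3 with $j=2$. ∎

Together with Appendix A.2, this also shows that $D\ge4$.

*Proof of the lower bound in Theorem 3.2(2).* Put $k=\lceil D/2\rceil$ and $\mathcal C_1=\{v\in\mathcal C:|v|=1\}$. The forms of degree $k-1$ that vanish on $\mathcal C$ have a common zero $z\in\Omega\setminus\mathcal C$. Otherwise, the sum of squares of a basis would be a certificate of degree less than $D$.

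Normalize $|z|=1$. By linear algebra, there is a finitely supported signed measure $\sigma$ on $\mathcal C_1$ with $\int G\,d\sigma=G(z)$ for all forms $G$ of degree $k-1$. Multiplication by powers of $|v|$ extends this identity to all lower degrees. Apply Lemma A.3 to the normalizations of $\sigma^+$ and $\delta_z+\sigma^-$, and note that $2k-1\ge D-1$. ∎

### A.5 Losses of infinite degree

Suppose $D=\infty$. By Lemma 3.1, there is $z\in\Omega\setminus\mathcal C$, with $|z|=1$, at which every polynomial vanishing on $\mathcal C$ vanishes. Since the forms of each degree constitute a finite-dimensional space, there are finite least constants $\Gamma_j$ such that

$$
|G(z)|\le\Gamma_j\max_{\mathcal C_1}|G|\qquad\text{for every form }G\text{ of degree }j.
$$

Suppose that $k\ge4$ and $A,A_0\ge1$ satisfy

$$
\Gamma_j\le A_0A^{j-1}\qquad(1\le j\le k).\tag{4}
$$

The next two steps match $k$ moments while keeping an excess risk that does not depend on $k$ or $A$. They do so by allowing the sufficient fibers to have unequal masses.

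**An extrapolation bound.** Put $T=1+4Ak^2$ and $\mathcal C_{[1,T]}=\{v\in\mathcal C:1\le|v|\le T\}$. Let $G=\sum_{j=1}^kG_j$, where $G_j$ is a form of degree $j$, and suppose $|G(v)|\le|v|$ on $\mathcal C_{[1,T]}$.

For $u\in\mathcal C_1$, the polynomial $g(t)=G(tu)/t$ has degree less than $k$ and is bounded by one on $[1,T]$. Repeated use of Markov's inequality for polynomials gives

$$
|g^{(i)}(1)|\le\Big(\frac{2k^2}{T-1}\Big)^i=(2A)^{-i}.
$$

Taylor expansion about $1$ then gives $|g^{(i)}(0)|\le2(2A)^{-i}$. Since $G_j(u)=g^{(j-1)}(0)/(j-1)!$, condition (4) implies

$$
|G(z)|\le\sum_{j=1}^kA_0A^{j-1}\cdot2(2A)^{1-j}\le4A_0 .\tag{5}
$$

**The two priors.** Consider the space of polynomials of degree at most $k$ without constant term. By (5) and separation, evaluation at $z$ lies in $4A_0$ times the convex hull of the functionals $G\mapsto\pm G(v)/|v|$, $v\in\mathcal C_{[1,T]}$. This hull is compact. So there is a finitely supported signed measure $\sigma$ on $\mathcal C_{[1,T]}$ such that

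$$
\int|v|\,d|\sigma|\le4A_0,\qquad \int G\,d\sigma=G(z)
$$

for all $G$ in this space. The total mass of $|\sigma|$ is also at most $4A_0$, because $|v|\ge1$ on its support. Complete

$$
\frac{\sigma^+}{1+4A_0}\qquad\text{and}\qquad\frac{\delta_z+\sigma^-}{1+4A_0}
$$

to probability measures $\mu_0$ and $\mu_1$ by adding mass at zero. Their moments agree through degree $k$. Their first moments are at most one, their second moments are at most $T$, and

$$
\mu_0(\mathcal C)=1,\qquad\int J\,d\mu_1=\gamma:=\frac{J(z)}{1+4A_0}.
$$

**Indistinguishability.** Expand the Poisson probabilities in powers of $\lambda$. The terms of degree at most $k$ cancel between the two priors. For fixed $v$, the absolute values of the terms of degree $j$, summed over all count arrays, total $(2\lambda|v|)^j/j!$. Therefore

$$
\mathrm{TV}(Q_{\mu_0},Q_{\mu_1})\le\sum_{j>k}\frac{(2\lambda T)^j}{j!}
\le\sum_{j>k}\Big(\frac{2e\lambda T}{k}\Big)^j .
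$$

For $\lambda=kn^{-1/k}/(4eT)$, this is at most $2^{-k}/n$, so the product laws are within $1/16$. Provided $T=o(n)$ and $\lambda n\to\infty$, Lemma A.2 gives

$$
m_\ell(n,\gamma/2)=\Omega\Big(\frac{n^{1-1/k}}{Ak}\Big).\tag{6}
$$

Take $A_0=\max\{1,\Gamma_1\}$. For each fixed $k$, some $A$ satisfies (4), and $\gamma$ is the same for all $k$. Hence $m_\ell=n^{1-o(1)}$.

**The semialgebraic case.** The following theorem of Sadullaev (1983) is used. Let $\mathcal V\subseteq\mathbb C^N$ be an irreducible algebraic variety, and let $E\subseteq\mathcal V$ be compact and not pluripolar in the regular part of $\mathcal V$. Then for each $z\in\mathcal V$ there is $A\ge1$ such that

$$
|G(z)|\le A^{\deg G}\max_E|G|
$$

for all polynomials $G$.

If $L$ is semialgebraic, so is $\mathcal C_1$. Homogenizing with $|v|$ shows that $z$ belongs to its complex Zariski closure. Let $\mathcal V$ be an irreducible component of that closure containing $z$, and put $E=\mathcal C_1\cap\mathcal V$.

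The set $E$ is compact, semialgebraic and Zariski dense in $\mathcal V$. Its real dimension therefore equals $\dim_{\mathbb C}\mathcal V$ (Bochnak, Coste and Roy, 1998, §2.8). This dimension is positive because $z\notin E$. It follows that $E$ contains a totally real analytic submanifold of maximal dimension in the regular part of $\mathcal V$, and such a submanifold is not pluripolar.

Sadullaev's theorem now gives $\Gamma_j\le A^j$ for all $j$. So (4) holds for every $k$, with $A_0=A$ fixed. Taking $k=\lceil\log n\rceil$ in (6) gives $m_\ell=\Omega(n/\log n)$. This completes the proof of Theorem 3.2. ∎

### A.6 Real-valued actions

This section proves Theorem 3.5. Write $a(p)\in\bar I$ for the Bayes action at a nonzero $p\in\mathbb R_+^K$. If $p$ is strictly positive, then $a(p)\in I$. For $a\in I$, the vector $V(a)$ has entries of both signs, so $V(a)^\perp$ meets the open orthant. Orthogonality over $\mathbb C$ refers to the bilinear pairing.

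Let $M$ be the orthogonal projection onto $\operatorname{span}V(I)$, identified with $\mathbb R^\rho$. For every $a\in\bar I$, the vector $V(a)$ is a nonzero element of this span. Also $Mp\ne0$ for nonzero $p\ge0$, because $\langle p,V(a)\rangle$ is strictly increasing in $a$.

**Rank two.** If $\rho=2$, then $a(p)=a(q)$ exactly when $Mp$ and $Mq$ are proportional. So $\sum_{i,j}\det(Mv_i,Mv_j)^2$ is a certificate, and part 1 follows from Theorem 3.2.

For the rest of the proof, suppose a certificate $F$ exists.

**Complex points of $\Lambda$.** For nonzero $p,q\in\mathbb R_+^K$ and $[\xi]\in\Lambda$,

$$
\langle p,\xi\rangle=\langle q,\xi\rangle=0\quad\Longrightarrow\quad a(p)=a(q).\tag{7}
$$

To see this, fix $a\in I$. The polynomial $F(p,q)$ vanishes on a nonempty open subset of $V(a)^\perp\times V(a)^\perp$, and hence on its complexification. For any complex skew-symmetric matrices $S,S'$, the form $\xi\mapsto F(S\xi,S'\xi)$ therefore vanishes on $V(I)$, and so on $\Lambda$. Every $p$ orthogonal to $\xi$ equals $S\xi$ for the matrix $S=p\eta^\top-\eta p^\top$, where $\langle\eta,\xi\rangle=1$. Thus $F(p,q)=0$, which proves (7).

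Now let $p$ be strictly positive and orthogonal to $\xi$. Applying (7) to all nearby real $q$ orthogonal to $\xi$ gives

$$
V(a(p))\in\operatorname{span}_{\mathbb R}\{\operatorname{Re}\xi,\operatorname{Im}\xi\}.\tag{8}
$$

In particular, for each strictly positive $p$, the hyperplane $p^\perp$ contains exactly one real point of $\Lambda$.

**The variety $\Lambda$ is an irreducible curve of odd degree.** Let $\Lambda'$ be an irreducible component. The points $[V(a)]$ lying on it are Zariski dense in it. So $\Lambda'$ is defined over $\mathbb R$ and has a nonsingular point $[V(a)]$ with $a\in I$. It is not an isolated point, because the image of $I$ is connected and has more than one point.

Near $[V(a)]$, the real points of $\Lambda'$ form a manifold of dimension $\dim\Lambda'$. Some strictly positive $p\in V(a)^\perp$ defines a hyperplane transverse to this manifold. The intersection has only one real point, so $\dim\Lambda'=1$.

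By transversality, all nearby real hyperplanes also meet $\Lambda'$ in a real point. A general one meets it in $\deg\Lambda'$ distinct points, of which exactly one is real. The others occur in conjugate pairs, so the degree is odd.

A real curve of odd degree meets every general real hyperplane in a real point. Two components would thus give two real points in $p^\perp$ for general positive $p$. Hence $\Lambda$ is irreducible. It spans $\mathbb P^{\rho-1}$, so its degree satisfies $e\ge\rho-1$.

**Rank at least four.** The general position theorem concerns an irreducible complex curve of degree $e$ that spans $\mathbb P^r$, where $r\ge2$. It states that a general hyperplane meets the curve in $e$ points, any $r$ of which are linearly independent (Arbarello et al., 1985, Chapter III, §1).

Suppose $r=\rho-1\ge3$. The hyperplanes defined by positive vectors are Zariski dense, so one of them, $p^\perp$, is general in this sense. Since $e\ge3$, it contains a nonreal point $[\xi]$ of $\Lambda$. By (8), the three distinct points $[\xi]$, $[\bar\xi]$ and $[V(a(p))]$ are collinear. This contradiction proves part 3.

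**Rank three.** Let $G$ be a real irreducible equation of $\Lambda$, and set

$$
R(p,q)=G(Mp\times Mq).
$$

For nonzero $p,q\ge0$, one has $R(p,q)=0$ exactly when $a(p)=a(q)$. If the cross product vanishes, both statements hold. Otherwise it spans the only direction orthogonal to $Mp$ and $Mq$, and the equivalence follows from (7) and from $G(V(a))=0$ on $\bar I$. Thus $\sum_{i,j}R(v_i,v_j)^2$ is a certificate of degree $4e$. This gives the upper bound in part 2.

For the lower bound, note first that $R$ is irreducible. The polynomial $G(x\times y)$ is invariant under $\mathrm{SL}_2(\mathbb C)$ acting on the pair $(x,y)$. This group is connected and has no nontrivial characters, so each irreducible factor is also invariant. By the first fundamental theorem for $\mathrm{SL}_2$, an invariant is a polynomial in the three $2\times2$ minors, which are the coordinates of $x\times y$. These coordinates are algebraically independent, so a factorization would give one of $G$. Composition with the linear surjection $M$ preserves irreducibility.

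Since $e$ is odd, $R(q,p)=-R(p,q)$. So $R$ changes sign in the open orthant of pairs. Its zero set there has codimension one and is Zariski dense in $\{R=0\}$. Suppose a form is nonnegative on the orthant and vanishes on this zero set. Its gradient then vanishes there too, so the form is divisible by $R^2$. In particular, no nonzero form of degree $4e-1$ has these two properties.

Let $\Sigma$ be the set of nonnegative pairs of total mass one, and let $\phi(v)$ be the vector of monomials of degree $4e-1$ in the pair $v$. The convex cone generated by $\phi(\Sigma)$ has nonempty interior. By the preceding paragraph and separation, this interior meets the convex hull of $\phi(\Sigma\cap\mathcal C)$.

A point in the intersection equals $\int\phi\,d\nu_0$ for a finitely supported probability measure $\nu_0$ on $\Sigma\cap\mathcal C$. Being interior to the cone, it also equals $\int\phi\,d\nu_1$ for a finitely supported positive measure $\nu_1$ on $\Sigma$ that charges a prescribed point outside $\mathcal C$. Since $|v|=1$ on $\Sigma$, the two measures have equal moments in every degree from $0$ to $4e-1$. Lemma A.3 with $k=4e$ completes the proof. ∎
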